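# Impact points models with smooth Gaussian regressors: minimax rates and a log-normal threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berrendero, Coín and Cuevas proved posterior consistency and nearly parametric contraction for functional regression on finitely many marginals of a process, assuming bounded coefficients. We study what can be achieved without that bound. The regressor is a stationary Gaussian process with spectral density comparable to $e^{-V(|\omega|)}$, where $V'$ is eventually monotone and $\omega V'(\omega)$ increases to infinity. Let $\omega_p$ be the frequency at which $\omega^pe^{-V(\omega)}$ peaks, and put $D_p=p+\log_+\omega_p$. With $p$ freely located impact points, the minimax squared Hellinger risk is at least of order $\min\{1,D_p/n\}$. Under a growth condition on $D_p$, it has exactly this order. The parametric rate $p/n$ holds if and only if the spectral density decays at least as fast as $e^{-c\log^2\omega}$ for some $c>0$. For the densities $\exp\{-\log^a(e+|\omega|)\}$ with $a>1$, which all give infinitely differentiable trajectories, the Hellinger consistency theorem of those authors extends to unbounded coefficients if and only if $a\ge2$.

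**Keywords:** functional regression · impact points · minimax lower bound · Gaussian width · posterior consistency

## 1 Introduction

A simple way to predict a scalar response from a random curve is to evaluate the curve at a few well-chosen instants. This leads to the impact points model

$$Y=\alpha+\sum_{j=1}^p\beta_jX(t_j)+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2),\tag{1.1}$$

where $\varepsilon$ is independent of $X$, and both the coefficients and the times $t_j\in[0,1]$ are unknown (McKeague and Sen, 2010; Kneip et al., 2016). Berrendero, Coín and Cuevas (2025), henceforth BCC, regard $\beta=\sum_j\beta_jK(t_j,\cdot)$ as an element of the reproducing kernel Hilbert space (RKHS) of the covariance function $K$ of $X$. They place a prior on $p$ and on the remaining parameters. For Lipschitz trajectories, they obtain Hellinger consistency (their Theorem 9) and contraction at any rate $n^{-\gamma}$ with $\gamma<1/2$ (their Theorem 11), which they describe as minimax optimal.

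Both theorems assume $|\beta_j|\le M_B$, a restriction introduced for convenience. From the RKHS point of view, the natural measure of size is instead $\|\beta\|_K^2$, the variance of the signal. The two differ substantially, since a difference quotient of a smooth curve has moderate variance and very large coefficients.

Our goal is to find the best uniform rate when the coefficients are free, and to decide whether the consistency theorem survives. Counting parameters suggests that a model with $p$ points behaves like one of dimension $2p$. For the stationary Gaussian regressors considered below, this count is misleading in both directions. If the spectrum decays faster than every log-normal density, the effective dimension is $(1+o(1))p$, so the locations cost almost nothing. If it decays more slowly than every log-normal density, the effective dimension is superlinear. It can be of order $p^r$ for any $r>1$, although the trajectories are infinitely differentiable.

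### Related models and earlier bounds

When the times are restricted to a grid of $G$ points, sparse regression theory gives a squared prediction error of order at most $p\log(eG/p)/n$ (Raskutti et al., 2011). This bound diverges as the grid is refined. Off-grid results such as those of Tang et al. (2015) give the order $p\log n/n$ and require separated locations.

The closest statistical result we know is due to Shen et al. (2022). For free-knot splines of fixed degree, they show that the risk changes from an iterated logarithm to a logarithm once there are enough knots to form a localized bump. Our lower bound uses a similar mechanism. Here, however, the smoothness is infinite, and each additional point allows a narrower bump. The main difficulty is to prove that no arrangement of points, at any combination of scales, does substantially better.

In the frequency domain, our signals are exponential sums with no separation between their exponents. Erdélyi et al. (2020) bound the leverage scores of such sums under Gaussian and Laplace weights. Those are pointwise bounds, whereas we need the Gaussian width of the whole class. To our knowledge, neither its order nor the log-normal threshold has been found before.

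### Some essentials and notation

We observe $n$ independent copies of $(X,Y)$. As in BCC, $\alpha\in[-M_A,M_A]$ and $\sigma^2\in[\sigma_{\min}^2,\sigma_{\max}^2]\subset(0,\infty)$. The set $\Theta_p$ consists of all parameters $\theta$ with $p$ impact points and **arbitrary real coefficients**, and $\Theta_p^1=\{\theta\in\Theta_p:\|\beta\|_K\le1\}$. We write $f_\theta$ for the density of $(X,Y)$ relative to the product of the law of $X$ and Lebesgue measure. The Hellinger distance is given by $d_H^2(f,g)=1-\int\sqrt{fg}$.

We identify $\beta$ with the signed measure $\mu=\sum_j\beta_j\delta_{t_j}$, and put

$$X(\mu)=\sum_j\beta_jX(t_j),\qquad \hat\mu(\omega)=\sum_j\beta_je^{-it_j\omega}.$$

If $X$ has spectral density $s$, then

$$\|\mu\|^2:=\|\beta\|_K^2=\operatorname{Var}X(\mu)=\int_{\mathbb R}|\hat\mu(\omega)|^2s(\omega)\,d\omega .$$

For a finite set $\tau\subset[0,1]$, let $\mathcal M_\tau$ be the space of real measures supported on $\tau$. Let $S_p$ be the set of measures on $[0,1]$ of norm one with at most $p$ atoms.

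Positive constants $c,C$ may depend on the process and on the ranges of $\alpha$ and $\sigma^2$, but never on $n$ or $p$. The symbol $\asymp$ denotes two-sided bounds with such constants, and $\log_+x=\max\{0,\log x\}$.

### Organization of the article

Section 2 determines the effective dimension of the model. Section 3 derives the minimax rates and the results on posterior distributions, and Section 4 concludes. The proofs are given in Appendices A, B and C.

## 2 The effective dimension of an impact points model

### 2.1 Regressors with a regular spectrum

**Condition 1 (Regular spectrum).** The process $X$ is centered, stationary and Gaussian, with spectral density $s(\omega)\asymp e^{-V(|\omega|)}$ for a continuous function $V$ on $[0,\infty)$. For large $\omega$, the derivative $V'$ is continuous and monotone, and $m(\omega)=\omega V'(\omega)$ is nondecreasing and tends to infinity.

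Replacing $V$ by a tangent line on a bounded interval, we assume from now on that these monotonicity properties hold on all of $[0,\infty)$ and that $V'>0$. All spectral moments are finite, so we take a version of $X$ with $C^\infty$ trajectories. Its Lipschitz constant $\sup_t|X'(t)|$ is square integrable, as BCC require. Define

$$\omega_p=\max\{\omega:m(\omega)\le p\},\qquad D_p=p+\log_+\omega_p .$$

Thus $\omega_p$ maximizes $\omega^pe^{-V(\omega)}$. Some of our upper bounds also use the following assumption.

**Condition 2 (Regular growth).** There is $A\ge2$ such that $D_{2p}\le AD_p$ and $D_k/k\le AD_p/p$ for all $k\le p$.

This holds automatically when $\log\omega_p=O(p)$. It also holds when $\log\omega_p$ is of order $p^r$ for some $r>1$.

### 2.2 A log-normal threshold

We measure the size of the model by its Gaussian width,

$$w_p=\mathbb E\sup_{\mu\in S_p}X(\mu)=\mathbb E\sup_{|\tau|=p}\big(X_\tau^{\top}K_\tau^{-1}X_\tau\big)^{1/2},$$

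where $X_\tau=(X(t))_{t\in\tau}$ has covariance matrix $K_\tau$. For fixed $\tau$, the quadratic form is $\chi_p^2$. Hence the excess of $w_p^2$ over $p$ measures the cost of searching for the impact points.

**Theorem 3.** *Assume Condition 1.*

1. *We have $w_p^2\ge cD_p$. If Condition 2 holds, then $w_p^2\asymp D_p$.*
2. *We have $w_p^2=O(p)$ if and only if*
$$\liminf_{\omega\to\infty}V(\omega)/\log^2\omega>0.\tag{2.1}$$
3. *We have $w_p^2/p\to1$ if and only if $V(\omega)/\log^2\omega\to\infty$.*

The table illustrates the result, with $s_a(\omega)=\exp\{-\log^a(e+|\omega|)\}$. Every row satisfies both conditions.

| Spectral density | Effective dimension $w_p^2$ |
|---|---|
| $e^{-c\lvert\omega\rvert^r}$, $r>0$ (includes the squared exponential kernel) | $(1+o(1))p$ |
| $s_a$, $a>2$ | $(1+o(1))p$ |
| $s_2$ | of order $p$, with $\limsup w_p^2/p>1$ |
| $s_a$, $1<a<2$ | of order $p^{1/(a-1)}$ |

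The term $\log\omega_p$ comes from placing all the points close together, so that they reproduce a derivative of high order. This derivative oscillates rapidly, and moving the cluster produces many nearly independent regressors. Under Condition 2, the theorem says that no other configuration improves on this by more than a constant factor.

## 3 Minimax rates and posterior consistency

### 3.1 The best uniform rate

**Theorem 4.** *Assume Condition 1. For all $n,p\ge1$,*

$$\inf_{\hat f}\sup_{\theta\in\Theta_p^1}\mathbb E_\theta\, d_H^2(\hat f,f_\theta)\ge c\min\{1,D_p/n\}.$$

*If Condition 2 also holds, then*

$$\inf_{\hat f}\sup_{\theta\in\Theta_p}\mathbb E_\theta\, d_H^2(\hat f,f_\theta)\le C\min\{1,D_p/n\}.$$

*Under Condition 1 alone, the minimax risk over either class is $O(p/n)$, uniformly in $n$ and $p$, if and only if (2.1) holds.*

The upper bound needs no separation of the times and no bound on the signal, and it contains no factor $\log n$. It also bears on the optimality claim of BCC, which refers to a sieve with at most $n^{1-2\gamma}/\log n$ points. Under (2.1), that sieve can be estimated at the faster Hellinger rate $n^{-\gamma}/\sqrt{\log n}$, even with unbounded coefficients.

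In the other direction, $s_{3/2}$ gives the risk $\min\{1,p^2/n\}$. Uniformly consistent estimation is then possible only for $p=o(\sqrt n)$.

The same rate governs posterior distributions, which we denote by $\Pi_n$.

**Proposition 5.** *Assume Condition 1, let $D_p\le n$, and put $\epsilon_n=\sqrt{D_p/n}$. Every prior satisfies*

$$\sup_{\theta_0\in\Theta_p^1}\mathbb E_{\theta_0}\Pi_n\big(d_H(f_\theta,f_{\theta_0})\ge c\epsilon_n\big)\ge c .$$

*If Condition 2 holds, there is a prior on $\Theta_p^1$, depending on $n$ and $p$, such that for all $M\ge1$,*

$$\sup_{\theta_0\in\Theta_p^1}\mathbb E_{\theta_0}\Pi_n\big(d_H(f_\theta,f_{\theta_0})\ge M\epsilon_n\big)\le C/M .$$

#### A remark on finite smoothness

Condition 1 excludes processes with finitely many derivatives. For these, a fixed number of points already rules out any uniform rate.

**Proposition 6.** *Let $X$ be a centered stationary Gaussian process with continuous trajectories and spectral density $s$. If $\int\omega^{2p-2}s(\omega)\,d\omega=\infty$, then $w_p=\infty$, and the minimax risk over $\Theta_p^1$ is bounded away from zero uniformly in $n$.*

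For a Matérn process of smoothness $\nu$, this applies when $p\ge\nu+1$. In particular, three points suffice when $\nu=3/2$, although this process satisfies the Lipschitz condition of BCC.

### 3.2 Consistency without a bound on the coefficients

Consider the hierarchical priors $\Pi$ of BCC. The number of points has law $\pi$. Given $p$, the coefficient vector, the time vector, $\alpha$ and $\sigma^2$ are independent, with arbitrary laws $\phi_p$, $\psi_p$, $\Gamma$ and $\Delta$. We say that $\Pi$ *supports* $\theta_0\in\Theta_{p_0}$ if it gives positive mass to every neighborhood of $\theta_0$ in $\Theta_{p_0}$.

For bounded coefficients, Theorem 9 of BCC gives almost sure Hellinger consistency at every supported parameter, provided that

$$\pi(p)=O\big(e^{-\delta p(\log p)^k}\big)\quad\text{for some }\delta>0,\ k>1.\tag{3.1}$$

**Theorem 7.** *Assume Conditions 1 and 2, and allow arbitrary real coefficients.*

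1. *If $\pi(p)=O(e^{-\delta D_p})$ for some $\delta>0$, then the posterior is almost surely Hellinger consistent at every supported parameter.*
2. *Suppose that this bound fails for every $\delta>0$, that $\pi(1)>0$, and that $D_p/p\to\infty$. For each $\theta_0\in\Theta_1$ with $\sigma_0^2>\sigma_{\min}^2$, there are laws $\phi_p,\psi_p,\Gamma,\Delta$ and a number $\epsilon>0$ such that $\Pi$ supports $\theta_0$ and*
$$\Pi_n\big(d_H(f_\theta,f_{\theta_0})\ge\epsilon\big)\to1$$
*in probability under $\theta_0$, along a subsequence of sample sizes.*

**Corollary 8.** *Let $X$ be centered, stationary and Gaussian with spectral density $s_a$, $a>1$. Theorem 9 of BCC remains true for unbounded coefficients if and only if $a\ge2$. In that case, (3.1) can be weakened to $\pi(p)=O(e^{-\delta p})$.*

Indeed, $D_p\asymp p$ when $a\ge2$. When $a<2$, the second part of Theorem 7 applies to $\pi(p)\propto e^{-p\log^2p}$, which satisfies (3.1).

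## 4 Conclusion

For the regressors covered by Conditions 1 and 2, a model with $p$ free impact points has effective dimension of order $p+\log_+\omega_p$. This quantity determines the minimax risk and the best uniform contraction rate. The boundary between parametric and slower behavior lies well inside the class of infinitely differentiable processes.

The results concern the linear model with fully observed curves. The estimator and the prior that attain the rate are theoretical constructions, with no claim of computational efficiency. The prior in Theorem 7(2) is built to fail. It shows how far the general theorem of BCC can be extended, and it does not show inconsistency of the prior used in their experiments.

## Appendix A. Lower bounds on the effective dimension

Condition 1 is in force except in the proof of Proposition 6. By continuity, suprema over $S_p$ can be restricted to a countable subset. We use two standard facts about centered Gaussian families (see Ledoux and Talagrand, 1991).

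- *Sudakov's inequality.* If the family contains $L$ variables at mutual $L^2$-distance at least $r$, its expected supremum is at least $cr\sqrt{\log L}$.
- *Concentration.* If the variances are at most one and the supremum $F$ is finite, then $\mathbb Ee^{\lambda(F-\mathbb EF)}\le e^{\lambda^2/2}$ for all real $\lambda$. In particular, $\operatorname{Var}F\le1$.

Monotonicity of $m$ gives, for $\omega\ge1$,

$$\tfrac12m(\sqrt\omega)\log\omega\le V(\omega)-V(1)\le m(\omega)\log\omega.$$

Since $m(\omega_p)=p$ and $\omega\le\omega_{\lceil m(\omega)\rceil}$, it follows that

$$\text{(2.1)}\iff\log\omega_p=O(p),\qquad \frac{V(\omega)}{\log^2\omega}\to\infty\iff\log\omega_p=o(p).\tag{A.1}$$

Let $\xi,\xi'$ be independent and uniform on $[0,1/2]$, and let $\|\cdot\|_F$ be the Frobenius norm.

**Lemma A.1.** *Let $k,q\ge2$ and $k<p\le qk$ be integers. Let $Z(t)$ be the standard Gaussian vector obtained by orthonormalizing $X^{(k)}(t),\dots,X^{(p-1)}(t)$, and put $\rho(t-t')=\operatorname{Cov}(Z(t),Z(t'))$. Then*

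$$\mathbb E\|\rho(\xi-\xi')\|_F^2\le\eta:=C\,36^qp^4/\omega_{k+1}.$$

*For every $L$, there are $t_1,\dots,t_L\in[0,1/2]$ such that the covariance matrix $\Sigma$ of $(Z(t_l))_{l\le L}$ satisfies $\|\Sigma-I\|_F\le L\sqrt\eta$.*

*Proof.* Each coordinate of $Z$ has spectral density $|P|^2s$. Here $P$ is a complex polynomial of degree less than $p$, divisible by $\omega^k$, with $\int|P|^2s=1$. Expansion in Legendre polynomials gives

$$\max_{[-u,u]}|P|^2\le \frac{p^2}{2u}\int_{-u}^u|P|^2 .$$

As $V$ is increasing,

$$e^{-V(u)}\max_{[-u,u]}|P|^2\le Cp^2/u.\tag{A.2}$$

Put $W=\omega_{k+1}$. For $|\omega|\ge36^{-q}W$, (A.2) yields $|P(\omega)|^2s(\omega)\le C36^qp^2/W$.

Now let $0<|\omega|<36^{-q}W$. The disk of radius $W$ lies in the Bernstein ellipse of $[-W,W]$ with parameter $1+\sqrt2<\sqrt6$. Bernstein's inequality and the Schwarz lemma therefore give

$$|P(\omega)|^2\le(|\omega|/W)^{2k}\,6^p\max_{[-W,W]}|P|^2 .$$

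Since $m\le k+1$ on $[0,W]$, we also have $e^{-V(|\omega|)}\le(W/|\omega|)^{k+1}e^{-V(W)}$. Using (A.2) and $2(k-1)\ge k$, we get

$$|P(\omega)|^2s(\omega)\le C\,36^{-q(k-1)}6^{qk}p^2/W\le Cp^2/W .$$

By Plancherel's theorem, an entry of $\rho$ has squared $L^2(\mathbb R)$-norm $2\pi\int|P|^2|\tilde P|^2s^2\le C36^qp^2/W$, where $P,\tilde P$ are the polynomials of the two coordinates. There are at most $p^2$ entries, and the density of $\xi-\xi'$ is at most 2. This proves the first claim. Independent uniform choices of the $t_l$ give $\mathbb E\|\Sigma-I\|_F^2\le L^2\eta$, which proves the second. ∎

**Lemma A.2.** *For $p\ge3$ there is $\nu_p\in S_p$, supported in $[0,1/2]$, whose translates $\nu_{p,t}$ satisfy*

$$\mathbb E\langle\nu_{p,\xi},\nu_{p,\xi'}\rangle^2\le\eta_p:=Cp^4/\omega_p.$$

*For every $p\ge1$, the set $S_p$ contains at least $e^{cD_p}$ elements at mutual distance at least one.*

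*Proof.* Apply Lemma A.1 with $k=p-1$ and $q=2$. Normalized finite differences of order $p-1$ converge to $Z(t)$ in $L^2$, uniformly in $t$ by stationarity. A small enough step gives $\nu_p$.

Choosing translates at random as before, we find $\lfloor\eta_p^{-1/2}/2\rfloor$ of them with pairwise inner products at most $1/2$. Also, the unit sphere of a $p$-dimensional space $\mathcal M_\tau$ contains at least $e^{p/8}$ such vectors, because a cap $\{v:\langle v,u\rangle>1/2\}$ has normalized measure at most $e^{-p/8}$. The larger of these two families has the required size. For $p\le2$ the second family suffices. ∎

### Proof of the lower bounds in Theorem 3

Lemma A.2 and Sudakov's inequality give $w_p^2\ge cD_p$. By (A.1), this also proves necessity in part 2.

For necessity in part 3, suppose that $\log\omega_{k+1}\ge c_0k$ for some $c_0>0$ and infinitely many $k$. Fix $q\ge2$ and apply Lemma A.1 along these $k$, with

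$$p=qk,\qquad d=p-k,\qquad L=\lfloor\eta^{-1/4}\rfloor.$$

Then $\log L\ge c_0k/5$ eventually, and $\Sigma\succeq(1-o(1))I$. Each unit linear combination of the coordinates of $Z(t_l)$ is an $L^2$-limit of variables $X(\mu)$ with $\mu\in S_p$. Hence, by Jensen's inequality,

$$w_p\ge\mathbb E\max_{l\le L}|Z(t_l)|\ge(1-o(1))\,\mathbb E\max_{l\le L}\chi^{(l)},$$

where the $\chi^{(l)}$ are independent $\chi_d$ variables.

The $\chi_d$ density $g$ has mode $r_0=\sqrt{d-1}$. Its variance is at most one, so $g(r_0)\ge c$. Also $(\log g)''\ge-2$ on $[r_0,\infty)$. Thus $\mathbb P(\chi_d\ge r_0+x)\ge ce^{-(x+1)^2}$ for $x\ge0$. Taking $x=\frac12\sqrt{\log L}$, we see that the maximum exceeds $r_0+x$ with probability tending to one. Consequently,

$$\limsup_{p\to\infty}\frac{w_p}{\sqrt p}\ge\sqrt{1-\frac1q}+\sqrt{\frac{c_0}{20q}} .$$

The right-hand side exceeds one when $q$ is large. ∎

## Appendix B. Upper bounds on the effective dimension

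The strategy is to show that there are few essentially different spaces $\mathcal M_\tau$.

**Proposition B.1.** *For every $\epsilon\in(0,1)$ there are finite families $\mathcal N_p$ of $p$-point subsets of $[0,1]$ with the following property. Every $\mu$ with at most $p$ atoms lies within distance $\epsilon\|\mu\|$ of some $\mathcal M_{\tau'}$ with $\tau'\in\mathcal N_p$. Under Condition 2, $\log|\mathcal N_p|\le C_\epsilon D_p$. If $\log\omega_p=o(p)$, then $\log|\mathcal N_p|=o(p)$.*

We work in the upper half-plane $\mathbb C_+$ and write $z=x+iy$. Define

$$Q_\tau(z)=\prod_{t\in\tau}(z-t),\qquad R_\mu(z)=\sum_j\frac{\beta_j}{z-t_j}=-i\int_0^\infty e^{iz\omega}\hat\mu(\omega)\,d\omega .$$

The map $\mu\mapsto R_\mu$ is a bijection from $\mathcal M_\tau$ onto the functions $P/Q_\tau$, where $P$ is a real polynomial of degree less than $|\tau|$. Plancherel's theorem gives

$$\int_{\mathbb R}|R_\mu(x+iy)|^2dx=2\pi\int_0^\infty|\hat\mu(\omega)|^2e^{-2y\omega}d\omega.\tag{B.1}$$

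We will pass from $\tau$ to $\tau'$ by keeping the numerator $P$. It is then enough for $Q_\tau/Q_{\tau'}$ to be close to one on a region carrying most of the norm. The size of the coefficients plays no role.

### B.1 Counting denominators

Consider the half-open dyadic subintervals $I$ of the root $[-1,2)$. An interval of depth $j$ has length $|I|=3\cdot2^{-j}$, and we denote its center by $c_I$. The boxes $B_I=I\times(|I|/2,|I|]$ tile $[-1,2)\times(0,3]$. Let $\Omega_\infty$ be the rest of $\mathbb C_+$.

A *tree* is a nonempty finite family $\mathcal T$ of these intervals that is closed under taking ancestors. Put

$$\Omega(\mathcal T)=\Omega_\infty\cup\bigcup_{I\in\mathcal T}B_I.$$

There are at most $4^N$ trees with at most $N$ members, since two bits per member specify its children.

The next proof matches local moments, as in the multipole expansions of Greengard and Rokhlin (1987).

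**Lemma B.2.** *Let $|\mathcal T|\le N$ and $0<\delta<1$. The $p$-point subsets of $[0,1]$ can be divided into at most $\exp\{C_\delta(N+\sqrt{Np})\}$ classes so that, for $\tau,\tau'$ in one class,*

$$|Q_\tau/Q_{\tau'}-1|\le e^{25\delta}-1\quad\text{on }\Omega=\Omega(\mathcal T).$$

*Proof.* *A partition.* Call $I$ remote if $\operatorname{dist}(c_I,\Omega)\ge2|I|$. Let $\mathcal I$ consist of the maximal remote intervals that meet $[0,1]$. They are disjoint. They cover $[0,1]$, because $\Omega$ is at positive distance from it.

We claim that $H:=|\mathcal I|\le CN$. The root is not remote, so each $I\in\mathcal I$ has a non-remote parent $I^*$. Only boundedly many parents have length greater than $3/8$. For any other parent, there is $z\in\Omega$ with $|z-c_{I^*}|<2|I^*|$. This point is at distance less than one from $[0,1]$, so it lies in a box $B_{I'}$ with $I'\in\mathcal T$ and $|I'|<4|I^*|$. The ancestor of $I'$ of length $4|I^*|$ belongs to $\mathcal T$ and is within $2|I^*|$ of $c_{I^*}$. Each member of $\mathcal T$ arises in this way from boundedly many $I^*$, which proves the claim.

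*Matching moments.* For each $I\in\mathcal I$, record $k_I=|\tau\cap I|$ and the nearest integers to $M_{I,r}/\delta$, where

$$M_{I,r}=\sum_{t\in\tau\cap I}\Big(\frac{t-c_I}{|I|}\Big)^r,\qquad r\ge1 .$$

The number of possible vectors $(k_I)$ is at most

$$\binom{p+H}{H}=\sum_j\binom pj\binom Hj\le\sum_j\frac{(pH)^j}{j!^2}\le e^{2\sqrt{pH}}.$$

Since $|M_{I,r}|\le k_I2^{-r}$, an interval with $k_I\ge1$ has at most $\exp\{C\log^2(4k_I/\delta)\}\le\exp\{C_\delta\sqrt{k_I}\}$ possible records. By the Cauchy–Schwarz inequality, there are at most $\exp\{C_\delta\sqrt{Np}\}$ records in total.

Suppose that $\tau,\tau'$ have the same record. With principal logarithms, set

$$h_{\tau,\tau'}(z)=\sum_{t\in\tau}\log(z-t)-\sum_{t\in\tau'}\log(z-t),$$

so that $Q_\tau/Q_{\tau'}=e^{h_{\tau,\tau'}}$. On the closure of $\Omega$ in $\mathbb C_+$,

$$h_{\tau,\tau'}(z)=-\sum_{I\in\mathcal I}\sum_{r\ge1}\frac{M_{I,r}-M'_{I,r}}{r}\Big(\frac{|I|}{z-c_I}\Big)^r .$$

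Here $|M_{I,r}-M'_{I,r}|\le\delta$ and $|I|/|z-c_I|\le1/2$. Moreover, $|z-t|\le\frac54|z-c_I|$ for $t\in I$. Therefore

$$|h_{\tau,\tau'}|\le2\delta\sum_I\frac{|I|}{|z-c_I|},\qquad |h'_{\tau,\tau'}|\le2\delta\sum_I\frac{|I|}{|z-c_I|^2}\le\frac{25\delta}{8}\int_{\mathbb R}\frac{dt}{|z-t|^2}\le\frac{10\delta}{y}.$$

On $\Omega_\infty$ we have $|z-c_I|\ge4/5$, so the first bound gives $|h_{\tau,\tau'}|\le8\delta$. The second shows that $h_{\tau,\tau'}$ oscillates by at most $23\delta$ on each closed box of the tree.

*Controlling the drift across scales.* Fix one representative $\tau^*$ of each record. For every $\tau$ with that record, round the values of $h_{\tau,\tau^*}$ at the centers of the boxes to the lattice $\delta(\mathbb Z+i\mathbb Z)$. The root box touches $\Omega_\infty$, and every other box touches that of its parent. So the root has boundedly many possible rounded values, and so does each other box once its parent's value is known.

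This splits each record into at most $C^N$ classes. Within a class, $h_{\tau,\tau'}=h_{\tau,\tau^*}-h_{\tau',\tau^*}$ has modulus at most $2\delta$ at the centers. Hence it has modulus at most $25\delta$ on $\Omega$. ∎

### B.2 Locating the norm

In this subsection we assume that $V'$ decreases to zero. We first approximate $e^{-V}$ by a sum of exponentials. The use of sparsely chosen tangent lines follows Erdős and Kővári (1956) and Abakumov and Doubtsov (2015).

**Lemma B.3.** *There are tangent lines $T_l(\omega)=c_l+2y_l\omega$ of $V$, $l\ge0$, such that for all $\omega\ge0$,*

$$\min_l\,(T_l-V)(\omega)\le1,\qquad\sum_le^{-(T_l-V)(\omega)/2}\le6 .$$

*Proof.* Let $G(\omega,u)=V(u)+V'(u)(\omega-u)-V(\omega)$, which is nonnegative by concavity. For $v$ between $u$ and $\omega$,

$$G(\omega,u)-G(\omega,v)-G(v,u)=(V'(u)-V'(v))(\omega-v)\ge0.\tag{B.2}$$

Since $V'>0$, $V'\to0$ and $V\to\infty$, the function $G$ tends to infinity when either argument does and the other is fixed. Starting from $u_0=0$, we can thus choose $u_l<v_l<u_{l+1}$ with

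$$G(v_l,u_l)=G(v_l,u_{l+1})=1.$$

As $G$ is continuous and vanishes on the diagonal, $u_l\to\infty$. Let $T_l$ be the tangent at $u_l$.

Take $\omega\in[u_k,u_{k+1}]$. By (B.2), one of $G(\omega,u_k)$ and $G(\omega,u_{k+1})$ is at most one. This is the first claim. Also by (B.2), $G(u_l,u_{l+1})\ge1$ and $G(u_{l+1},u_l)\ge1$. Iterating gives $G(\omega,u_l)\ge k-l$ for $l\le k$, and $G(\omega,u_l)\ge l-k-1$ for $l>k$. The sum is therefore at most $2/(1-e^{-1/2})<6$. ∎

Let $\Lambda$ be the measure on $\mathbb C_+$ obtained by placing $e^{-c_l}dx/(2\pi)$ on each line $y=y_l$. By (B.1) and Lemma B.3,

$$\|R_\mu\|_\Lambda^2:=\int|R_\mu|^2d\Lambda=\int_0^\infty|\hat\mu|^2\sum_le^{-T_l}\,d\omega\asymp\|\mu\|^2.\tag{B.3}$$

Call $z\in\mathbb C_+$ *heavy* for $\tau$ if

$$U_\tau(z):=\sum_{t\in\tau}\frac{y^2}{|z-t|^2}>\frac{m(1/y)}{64}.$$

**Lemma B.4.** *For every $\delta>0$ there is $y_\delta>0$ with the following property. For any finite $\tau$, let $E_\tau$ be the set of non-heavy points with $y\le y_\delta$. Then*

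$$\int_{E_\tau}|R_\mu|^2d\Lambda\le\delta^2\|R_\mu\|_\Lambda^2\quad\text{for all }\mu\in\mathcal M_\tau.$$

*Proof.* *Moving the poles.* We use the classical device of dividing by a Blaschke product (Walsh, 1935). Write $R_\mu=P/Q_\tau$, fix $y>0$, and put $F(\zeta)=P(\zeta)/Q_\tau(\zeta-4iy)$. At height $2y$ we have $|F|=|R_\mu|$. At height $y$,

$$|R_\mu(z)|^2=|F(z)|^2\prod_{t\in\tau}\Big(1+\frac{8y^2}{|z-t|^2}\Big)\le|F(z)|^2e^{8U_\tau(z)} .$$

The poles of $F$ lie at height $4y$. By (B.1), after translation and reflection, the $L^2$-norm of $F$ at height $y$ is at most its norm at height $2y$. Summing over the lines $y_l$, we obtain

$$\int_{E_\tau}|R_\mu|^2d\Lambda\le\int_0^\infty|\hat\mu(\omega)|^2\sum_{l:\,y_l\le y_\delta}e^{m(1/y_l)/8-T_l(2\omega)}\,d\omega.\tag{B.4}$$

*Comparing the weights.* For small $y_l$, choose $u$ with $V'(u)=4y_l$. Then $u$ is large, so $m(u)\ge4$ and $u=m(u)/(4y_l)\ge1/y_l$. Concavity gives

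$$T_l(2\omega)\ge V(u)+4y_l\omega-2y_lu,\qquad V(\omega)\le V(u)+4y_l\omega-4y_lu .$$

Hence $T_l(2\omega)\ge V(\omega)+m(1/y_l)/2$. Since $V$ is increasing, we also have $T_l(2\omega)\ge V(\omega)+(T_l-V)(2\omega)$. Averaging the two inequalities yields

$$T_l(2\omega)\ge V(\omega)+\tfrac14m(1/y_l)+\tfrac12(T_l-V)(2\omega).$$

By Lemma B.3, the sum in (B.4) is at most $6e^{-m(1/y_\delta)/8}e^{-V(\omega)}$. The result follows from (B.3), because $m\to\infty$. ∎

The next lemma shows that the heavy points occupy few boxes. Put $m_j=m(2^j/3)$.

**Lemma B.5.** *Let $|\tau|=p$, and let $J$ satisfy $m_J\ge1$. Let $\mathcal T_\tau$ consist of all intervals of depth at most $J$ and all intervals whose box contains a heavy point. Then $\mathcal T_\tau$ is a tree, and*

$$|\mathcal T_\tau|\le2^{J+1}+Cp\max_{m_J\le k\le64p}\frac{1+\log_+\omega_k}{k},$$

*where $k$ is an integer and an empty maximum is zero.*

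*Proof.* A heavy point stays heavy when $y$ increases, so the family is closed under taking ancestors. Since $U_\tau\le p$, a box of depth $j$ can contain a heavy point only if $m_j<64p$. The family is therefore finite.

If no depth $j>J$ has $m_j<64p$, we are done. Otherwise, let $\kappa$ be the maximum of $(j+1)/m_j$ over these depths. For each of them, $k=\lceil m_j\rceil$ satisfies $m_J\le k\le\min\{2m_j,64p\}$ and $2^j/3\le\omega_k$. So $\kappa$ is at most a constant times the maximum in the statement.

Let $z\in B_I$ be heavy, where $I$ has depth $j>J$. For $0\le r\le j$, let $n_r$ be the number of points of $\tau$ within distance $2^r|I|$ of $x$. Then $n_j=p$, and

$$m_j/64<U_\tau(z)\le4\sum_{r=0}^j4^{-r}n_r .$$

Hence $n_r>3^rm_j/1024$ for some $r$. These points lie in the ancestor of $I$ of depth $j-r$ or in its two neighbors. One of these three intervals, say $I'$, satisfies

$$|\tau\cap I'|\ge\frac{3^r\,(\operatorname{depth}(I')+1)}{3072\,\kappa}.\tag{B.5}$$

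For fixed $r$, finitely many intervals satisfy (B.5), and each contains a minimal one. The minimal ones are disjoint, and a minimal $I'$ is contained in exactly $\operatorname{depth}(I')+1$ dyadic intervals. Summing (B.5) over the minimal intervals shows that at most $3072\,\kappa p\,3^{-r}$ intervals satisfy it.

Each pair $(I',r)$ accounts for at most $3\cdot2^r$ intervals $I$. Summing over $r$ gives at most $C\kappa p$ members of depth greater than $J$. ∎

### B.3 Proof of Proposition B.1

Let $\delta>0$ be small. Since $V'$ is positive and monotone, there are two cases.

*Case 1: $V'$ decreases to zero.* Choose $J_\delta$ with $3\cdot2^{-J_\delta}\le y_\delta$ and $m_{J_\delta}\ge1$, and set $J=\max\{J_\delta,\lfloor\frac12\log_2p\rfloor\}$. Let $N_p$ be the bound in Lemma B.5. Under Condition 2 we have $N_p\le C_\delta D_p$. If $\log\omega_p=o(p)$, then $N_p=o(p)$, because $m_J\to\infty$.

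Classify the sets $\tau$ first by their trees $\mathcal T_\tau$, and then by Lemma B.2. Let $\mathcal N_p$ contain one member of each nonempty class. Then

$$\log|\mathcal N_p|\le C_\delta\big(N_p+\sqrt{pN_p}\big),$$

which gives both size bounds.

Take $\mu\in\mathcal M_\tau$, enlarging its support to $p$ points if necessary. Let $\tau'$ be the representative of $\tau$, and define $\mu'\in\mathcal M_{\tau'}$ by

$$R_{\mu'}=R_\mu Q_\tau/Q_{\tau'}.\tag{B.6}$$

The complement of $\Omega(\mathcal T_\tau)$ lies in $E_\tau\cap E_{\tau'}$. Using Lemma B.2 on $\Omega(\mathcal T_\tau)$ and Lemma B.4 on its complement, we get

$$\|R_{\mu'}-R_\mu\|_\Lambda\le(e^{25\delta}-1)\|R_\mu\|_\Lambda+\delta\|R_\mu\|_\Lambda+\delta\|R_{\mu'}\|_\Lambda .$$

The triangle inequality and (B.3) give $\|\mu'-\mu\|\le C\delta\|\mu\|$.

*Case 2: $2y_*:=\inf V'>0$.* Apply Lemma B.2 to one fixed tree whose region contains the line $y=y_*$. This gives $\log|\mathcal N_p|\le C_\delta\sqrt p$.

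Define $\mu'$ by (B.6). As $Q_\tau$ and $Q_{\tau'}$ are monic of the same degree, $Q_\tau/Q_{\tau'}-1=R_v$ for some $v\in\mathcal M_{\tau'}$. Thus, for $\omega\ge0$,

$$(\hat\mu'-\hat\mu)(\omega)=-i\int_0^\omega\hat v(\omega-u)\hat\mu(u)\,du .$$

For $\omega\le W$, the right-hand side is unchanged if $\hat\mu$ is replaced by $\hat\mu\mathbf 1_{[0,W]}$. Since $|R_v|\le C\delta$ on the line $y=y_*$, Plancherel's theorem gives, for every $W\le\infty$,

$$\int_0^W|\hat\mu'-\hat\mu|^2e^{-2y_*\omega}d\omega\le C\delta^2\int_0^W|\hat\mu|^2e^{-2y_*\omega}d\omega .$$

The function $e^{2y_*\omega-V(\omega)}$ is nonincreasing, so it is a positive mixture of the indicators $\mathbf 1_{[0,W]}$. Integrating over $W$ gives $\|\mu'-\mu\|\le C\delta\|\mu\|$ again.

In both cases it remains to choose $\delta$ with $C\delta\le\epsilon$. ∎

### Proof of the upper bounds in Theorem 3

Fix $\epsilon<1/\sqrt2$ and $\mu\in S_p$. Project $\mu$ orthogonally onto the space supplied by Proposition B.1. The residual has norm at most $\epsilon$ and at most $2p$ atoms. Repeating this with the successive residuals gives

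$$\mu=\sum_{k\ge0}\mu_k,\qquad\|\mu_k\|\le\epsilon^k,\qquad\mu_k\in\mathcal M_{\tau_k},\quad\tau_k\in\mathcal N_{2^kp}.$$

The residual norms are summable, so $X(\mu)=\sum_kX(\mu_k)$ almost surely. This holds simultaneously over a countable subset of $S_p$.

The supremum of $X$ over the unit ball of $\mathcal M_\tau$ is a $\chi_{|\tau|}$ variable. By concentration,

$$w_p\le\sum_{k\ge0}\epsilon^k\Big(\sqrt{2^kp}+\sqrt{2\log|\mathcal N_{2^kp}|}\Big).$$

Under Condition 2, take $\epsilon=1/(2\sqrt A)$ and use $D_{2^kp}\le A^kD_p$. This gives $w_p^2\le CD_p$. If (2.1) holds, then $D_p\asymp p$ by (A.1), so Condition 2 holds and $w_p^2=O(p)$.

Finally, suppose that $\log\omega_p=o(p)$. The same display gives $\limsup_pw_p/\sqrt p\le(1-\sqrt2\epsilon)^{-1}$ for every small $\epsilon$. Since $w_p\ge\mathbb E\chi_p\ge\sqrt{p-1}$, we conclude that $w_p^2/p\to1$. ∎

## Appendix C. Proofs of the statistical results

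Put

$$\varrho^2(\theta,\theta')=\|\mu-\mu'\|^2+(\alpha-\alpha')^2+(\sigma^2-\sigma'^2)^2.$$

With $u=\sigma^2+\sigma'^2$, Gaussian integration gives

$$1-d_H^2(f_\theta,f_{\theta'})=\Big(\frac{2\sigma\sigma'}{u+\|\mu-\mu'\|^2/2}\Big)^{1/2}\exp\Big\{-\frac{(\alpha-\alpha')^2}{4u+2\|\mu-\mu'\|^2}\Big\}.$$

This identity and the formula for the Kullback–Leibler divergence between normal laws imply

$$d_H^2\asymp\min\{1,\varrho^2\},\qquad D_{\mathrm{KL}}\le C\varrho^2.\tag{C.1}$$

We write $\ell_\theta$ for the likelihood ratio of the sample under $\theta$ against the true parameter $\theta_0$. It satisfies $\mathbb E_0\sqrt{\ell_\theta}\le\exp\{-nd_H^2(f_\theta,f_{\theta_0})\}$.

### Proof of Theorem 4

*Lower bound.* We use the following form of the Fano and two-point bounds (Tsybakov, 2009, Chapter 2). There are absolute constants $c_0,c_1>0$ such that, if $L\ge2$ laws have pairwise divergences at most $c_0\log L$, then every rule for identifying the law, randomized or not, errs with probability at least $c_1$ under one of them.

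Take the measures $\mu_1,\dots,\mu_L$ from Lemma A.2, and fix $\alpha$ and $\sigma^2$. Consider the signals $r\mu_l$, where $r^2=c\min\{1,D_p/n\}$. For small $c$, they belong to $\Theta_p^1$, and the divergences between the sample laws are at most $2nr^2/\sigma^2\le c_0\log L$. By (C.1), their mutual Hellinger distances are at least $c'r$. Every estimator therefore has error at least $c'r/2$ with probability at least $c_1$ under one of them.

*Upper bound.* We may assume that $D_p\le cn$ with $c$ small, since $d_H\le1$. Form the differences of $n'=\lfloor n/4\rfloor$ disjoint pairs of observations and divide them by $\sqrt2$. This gives a sample $\mathbf Y=\mathbf X(\mu_0)+\boldsymbol\varepsilon$ of size $n'$ from (1.1) with zero intercept. Here $\mathbf X(\mu)\in\mathbb R^{n'}$ collects the values of $X(\mu)$ for the new regressors.

Enumerate the measures with at most $p$ atoms and rational times and coefficients. Let $\tilde\mu$ be the first one whose residual sum of squares is within one of the infimum over all measures with at most $p$ atoms. It exists by continuity of the trajectories. The error $v=\tilde\mu-\mu_0$ has at most $2p$ atoms, and

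$$|\mathbf X(v)|^2\le2\,\boldsymbol\varepsilon^\top\mathbf X(v)+1\le2|\boldsymbol\varepsilon|F\|v\|+1,\qquad F=\sup_{\mu\in S_{2p}}\frac{\boldsymbol\varepsilon^\top\mathbf X(\mu)}{|\boldsymbol\varepsilon|}.$$

Given $\boldsymbol\varepsilon$, the variable $F$ has the law of $\sup_{S_{2p}}X$. Hence $\mathbb E(F^2\mid\boldsymbol\varepsilon)\le w_{2p}^2+1$.

Gordon's (1988) inequality, applied to increasing finite subsets of $S_{2p}$, states that for $x>0$,

$$\mathbb P\Big(\inf_{\mu\in S_{2p}}|\mathbf X(\mu)|<\sqrt{n'-1}-w_{2p}-x\Big)\le e^{-x^2/2}.$$

By Theorem 3, $w_{2p}^2\le CD_p\le n'/16$. Thus $|\mathbf X(v)|^2\ge n'\|v\|^2/4$ outside an event of probability at most $e^{-cn}$. Outside that event,

$$\|v\|^2\le C\big(|\boldsymbol\varepsilon|^2F^2/n^2+1/n\big).$$

It follows that $\mathbb E\min\{1,\|v\|^2\}\le CD_p/n$.

Given $\tilde\mu$, the residuals $Y_i-X_i(\tilde\mu)$ of the unused observations are independent $\mathcal N(\alpha_0,\sigma_0^2+\|v\|^2)$ variables. Estimate $\alpha_0$ and $\sigma_0^2$ by their sample mean and variance, truncated to the allowed ranges. When $\|v\|\le1$, the conditional mean squared errors are at most $C(n^{-1}+\|v\|^4)$. The risk bound now follows from (C.1).

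The last assertion follows from the two bounds and (A.1), taking $n\ge D_p$ for necessity. ∎

### Proof of Proposition 5

A draw from the posterior is a randomized estimator, so the first claim was proved above. For the second, we use a prior on a net, following Ghosal et al. (2000).

Differences of signals in $\Theta_p^1$ have at most $2p$ atoms. By Sudakov's inequality and Theorem 3, every $\varrho$-ball in $\Theta_p^1$ is covered by $e^{CD_p}$ balls of half its radius. Let the prior be uniform on a maximal $\epsilon_n$-separated subset. This subset has at most $(2j)^{CD_p}$ points in any ball of radius $j\epsilon_n$, $j\ge1$.

Since $d_H\asymp\varrho$ on $\Theta_p^1$, for all large integers $M$ the net points satisfy

$$\mathbb E_0\sum_{\varrho(\theta,\theta_0)\ge M\epsilon_n}\sqrt{\ell_\theta}\le\sum_{j\ge M}(2j+2)^{CD_p}e^{-cj^2D_p}\le e^{-c'M^2D_p}.$$

Let $\theta_*$ be a net point within $\epsilon_n$ of $\theta_0$. By (C.1) and $\mathbb E_0(\log\ell_{\theta_*})_+\le1$, we have $\mathbb E_0(\log\ell_{\theta_*})_-\le CD_p$. Markov's inequality gives $\ell_{\theta_*}\ge e^{-MD_p}$ with probability at least $1-C/M$.

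The posterior mass of any set of net points is at most $\min\{1,\sum\ell_\theta/\ell_{\theta_*}\}\le\sum\sqrt{\ell_\theta/\ell_{\theta_*}}$. Hence the expected mass at distance at least $M\epsilon_n$ is at most

$$C/M+e^{MD_p/2-c'M^2D_p}\le C'/M.$$

Enlarging the constant covers all $M\ge1$ and allows $\varrho$ to be replaced by $d_H$. ∎

### Proof of Proposition 6

Let $\mu_h$ be the finite difference of order $p-1$ and step $h$ at the origin. It has $p$ atoms, and $|\hat\mu_h(\omega)|=|2\sin(h\omega/2)|^{p-1}$. By Fatou's lemma, $h^{1-p}\|\mu_h\|\to\infty$ as $h\to0$, while $h^{1-p}|\hat\mu_h(\omega)|\le|\omega|^{p-1}$.

Thus the unit vectors $\hat\mu_h/\|\mu_h\|$ tend to zero uniformly on compact sets, and hence weakly in $L^2(s\,d\omega)$. We can extract an infinite subsequence with pairwise inner products at most $1/2$. Sudakov's inequality gives $w_p=\infty$. The lower bound argument of Theorem 4 applies with $r=1$ and arbitrarily large $L$. ∎

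### Proof of Theorem 7

*Consistency.* By (C.1) and continuity of $K$, a supported parameter has its density in the Kullback–Leibler support of the prior. Schwartz's theorem then states that every weak neighborhood of the true law has posterior mass tending to one almost surely (Ghosal and van der Vaart, 2017, Chapter 6).

Since $\mathbb E_\theta e^{-Y^2}\le(1+2\|\mu\|^2)^{-1/2}$, the set $\{\|\mu\|>R\}$ lies outside one such neighborhood for some $R>\|\mu_0\|$. It therefore suffices to treat the prior conditioned on $\|\mu\|\le R$.

Theorem 6.23 of the same book gives almost sure Hellinger consistency on the Kullback–Leibler support under the following hypothesis. For each $\epsilon>0$ and all large $n$, there is a set $\mathcal F_n$ with $\log N(\epsilon,\mathcal F_n,d_H)\le n\epsilon^2$ whose complement has prior mass at most $e^{-c_\epsilon n}$.

By Sudakov's inequality, Theorem 3 and (C.1), the parameters with at most $p$ points and $\|\mu\|\le R$ have Hellinger $\epsilon$-entropy at most $C_{\epsilon,R}D_p$. Let $p_n$ be the largest $p$ for which this bound is at most $n\epsilon^2$. As $D_{p+1}\ge D_p+1$, the prior mass of $\{p>p_n\}$ is at most a constant times

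$$e^{-\delta D_{p_n+1}}\le\exp\{-\delta n\epsilon^2/C_{\epsilon,R}\}.$$

This proves part 1.

*Large models that imitate noise.* For part 2 we adapt the idea behind the counterexample of Barron et al. (1999), in which a mixture of wrong models imitates the truth. Write $\mu_0=\beta_0\delta_{t_0}$ and $r^2=1-\sigma_{\min}^2/\sigma_0^2\in(0,1)$. Let $\Gamma$ be the point mass at $\alpha_0$, and let $\Delta$ be uniform on $\{\sigma_{\min}^2,\sigma_0^2\}$.

For $p\ge2$, give the signal the law of

$$\mu_0+r\sigma_0\,\nu_{p-1,\xi},$$

with $\nu_{p-1}$ from Lemma A.2. For $p=2,3$, use any element of $S_{p-1}$ supported in $[0,1/2]$. The coefficients are deterministic, so this prior has the required product form. By (C.1), all these parameters are at Hellinger distance at least some fixed $\epsilon>0$ from the truth.

By hypothesis, there are $p_i\to\infty$ with $\lambda_i:=-\log\pi(p_i)=o(D_{p_i})$. Put $\bar\eta_i=\eta_{p_i-1}$. Condition 2 and $D_p/p\to\infty$ give $\log(1/\bar\eta_i)\ge cD_{p_i}$ for large $i$. Let $n_i$ be the largest integer with $(1-r^2)^{-n_i}\le\bar\eta_i^{-1/2}$. Then $\lambda_i\to\infty$ and $\lambda_i/n_i\to0$.

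Under the truth, $e=(Y-\alpha_0-X(\mu_0))/\sigma_0$ is standard normal and independent of $X$. Under the parameter with $p_i$ points, location $\xi=t$ and variance $\sigma_{\min}^2$, its conditional law is $\mathcal N(rZ_t,1-r^2)$, where $Z_t=X(\nu_{p_i-1,t})$.

By Mehler's formula, the likelihood ratio for one observation is $\sum_{k\ge0}r^kH_k(e)H_k(Z_t)$, where the $H_k$ are the orthonormal Hermite polynomials. The product of two such ratios has expectation $(1-r^2\rho)^{-1}$, with $\rho=\operatorname{Cov}(Z_t,Z_{t'})$.

Let $\bar\ell_i$ be the likelihood ratio for $n_i$ observations, averaged over $\xi$. Then $\mathbb E_0\bar\ell_i=1$. Splitting according to whether $|\rho|\le n_i^{-2}$, and using Lemma A.2, we obtain

$$\mathbb E_0\bar\ell_i^{\,2}\le(1-n_i^{-2})^{-n_i}+n_i^4\,\bar\eta_i\,(1-r^2)^{-n_i}\longrightarrow1 .$$

Thus $\bar\ell_i\to1$ in probability. At sample size $n_i$,

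$$\int_{\{p\ge2\}}\ell_\theta\,d\Pi\ge\big(\tfrac12-o_P(1)\big)e^{-\lambda_i}.\tag{C.2}$$

*The model containing the truth.* Pass to a subsequence along which $\lambda_{i+1}\ge\lambda_i+1$ and $d_i=(\lambda_i/n_i)^{1/4}$ is decreasing and at most one. Let $\psi_1$ be the point mass at $t_0$. Let $\phi_1$ give the point $\beta_0+d_j$, $j\ge1$, a mass proportional to $e^{-4\lambda_{j-1}}$, where $\lambda_0=0$. Since $d_j\to0$, the prior supports $\theta_0$.

By (C.1), at sample size $n_i$,

$$\mathbb E_0\Big(\int_{\{p=1\}}\ell_\theta\,d\Pi\Big)^{1/2}\le C\sum_{j\ge1}e^{-2\lambda_{j-1}-cn_id_j^2}\le Ce^{-c\sqrt{n_i\lambda_i}}+Ce^{-2\lambda_i}=o(e^{-\lambda_i/2}).$$

The two terms come from $j\le i$ and $j>i$, respectively. By Markov's inequality, the integral over $\{p=1\}$ is $o_P(e^{-\lambda_i})$. Comparing with (C.2), we conclude that $\Pi_{n_i}(p\ge2)\to1$ in probability. This proves part 2. ∎
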